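\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Event}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\deff}{\widetilde d}
\newcommand{\Sref}{\Sigma^{\mathrm{ref}}}
\newcommand{\Sthree}{\texorpdfstring{S\textsuperscript{3}Q}{S3Q}-learning}
\newcommand{\Sfour}{\texorpdfstring{S\textsuperscript{4}Q}{S4Q}-learning}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof of the Regret Bound for\\[4pt]
Stabilized $Q$-learning with Linear Architectures}

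\vspace*{0.25in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zanette and Wainwright showed that $Q$-learning with second-order updates,
target networks and policy replay has square-root regret on low-rank MDPs,
with memory that is only logarithmic in the number of episodes. Their bound
adapts to the effective dimension of the features and tolerates an averaged
form of misspecification. We give a short, self-contained proof of this
theorem, for the same algorithm and with all of these properties. The proof
needs no excess risk theory, no variance estimation and no separate regret
analysis of the replayed episodes. It consists of one concentration
inequality and three short lemmas. It also supplies explicit constants, and
shows that a constant threshold for switching policies is enough.
\end{abstract}

\section{Introduction}

$Q$-learning~\cite{watkins} owes much of its appeal to the fact that it uses
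each transition once and then forgets it. With linear function approximation,
however, the plain update can diverge~\cite{baird}, while the standard
alternative with a regret guarantee, optimistic least-squares value
iteration~\cite{jin}, keeps every transition that it has seen. Zanette and
Wainwright~\cite{ZW} showed that low regret and low memory are compatible.
Their algorithm, \Sfour{}, stores a few past policies and reruns them whenever
it needs data.

The original analysis passes through an intermediate theorem and more than a
dozen lemmas. It also imports four probabilistic results: a fast rate for
exp-concave empirical risk minimization~\cite{mehta}, the matrix Chernoff
bound~\cite{tropp15}, an empirical Bernstein inequality~\cite{MP}, and a
Bernstein inequality for martingales~\cite{beygelzimer}. How much of this
apparatus does the theorem require?

\subsection{Our contributions}

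We prove the main theorem of~\cite{ZW} from first principles, taking for
granted only the Golden--Thompson inequality and Ville's maximal inequality.
With horizon $H$, feature dimension $d$, action set $\A$ and $K$ episodes, its
worst-case form reads as follows.

\begin{theorem*}[Informal statement, after~\cite{ZW}]
On a low-rank MDP, \Sfour{} has regret $\widetilde O(H^2d^{3/2}\sqrt K)$,
stores $\widetilde O(d^3H^2)$ numbers, and spends $O(|\A|d^2)$ operations per
step.
\end{theorem*}

\noindent Theorem~\ref{ThmMain} is the full version, with effective dimensions
and misspecification. Two observations shorten its proof.

First, the regression step can be analyzed without mentioning its risk. The
first-order conditions for the empirical and the population fit bound the
parameter error by the norm of a single i.i.d.\ sum of vectors, even under
misspecification. Bounding this sum coordinate by coordinate already gives the
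radius of the exploration bonus. The uniform convergence theory
behind~\cite{mehta} is therefore not needed.

Second, the regularization parameter $\lambda$ pays for all the remaining
deviations. It is used in~\cite{ZW} to absorb the fluctuations of the
covariance matrices, but it also caps at $1/\lambda$ the increments of the
accumulator that ends a phase. Hence the accumulator tracks its mean up to
constants at all times, and no variance has to be estimated. The same cap
forces each stored policy to have been played at least $\lambda$ times, so it
is never replayed much more often than expected. The cost of replay then
reduces to a count.

\subsection{Relation to past work}

The algorithm, the assumptions and the theorem are those of Zanette and
Wainwright~\cite{ZW}, whose proof is the only earlier one that we know. We
retain their plan of combining optimism with a log-determinant potential for
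the population covariance. That potential comes from linear
bandits~\cite{abbasi} and was used for policy covers in~\cite{pcpg}. The
telescoping of Bellman errors in Lemma~\ref{LemGap} is standard; see, for
instance, \cite{jiang,xie}.

Our concentration inequality is not new either. It is a linear-boundary form
of the matrix Freedman inequality of Oliveira~\cite{oliveira} and
Tropp~\cite{tropp11}, in the time-uniform style of Howard et
al.~\cite{howard}, and we prove it by the method of Ahlswede and
Winter~\cite{AW}. Treating random-design regression through a whitened
gradient is familiar from the work of Hsu, Kakade and Zhang~\cite{HKZ}; we use
a variant for a convex constraint. Our contribution is to show that these
tools are all that the theorem needs.

Other approaches to saving memory in linear MDPs give up some regret in
exchange~\cite{vial,john}. Regression on replayed policies also appears in
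recent work on linear Bellman completeness~\cite{complete}, as part of a
different algorithm.

\section{Background and problem formulation}

We recall the setting of~\cite{ZW}.

\subsection{Finite-horizon Markov decision processes}

The state space is arbitrary and the action set $\A$ is finite. An episode
starts at $s_1\sim\rho$. At each level $h\in[H]=\{1,\dots,H\}$, the agent picks
an action $a_h$, then observes a reward $R_h\in[-1,1]$ and a state $s_{h+1}$,
whose law depends only on $(h,s_h,a_h)$. The Bellman operator is
\[
(\T_hQ_{h+1})(s,a)=\E\big[R_h+\max_{a'}Q_{h+1}(s_{h+1},a')\mid s_h=s,\ a_h=a\big].
\]
Policies include \emph{mixtures}, which draw one of finitely many policies at
the start of an episode and follow it to the end. We write $\E_\pi$ for the
expectation over an episode of $\pi$, inside which a function indexed by $h$
is evaluated at $(s_h,a_h)$. Let $J(\pi)=\E_\pi\sum_hR_h$, and let $\pi^\star$
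be optimal. If episode $k$ executes the policy $\pi^k$ (for a mixture, the
component that is drawn), then
\[
\Regret(K)=\sum_{k=1}^K\big\{J(\pi^\star)-J(\pi^k)\big\}.
\]
Every episode counts in this sum, including the replayed ones.

\subsection{Structural conditions}

We are given features $\phi_h(s,a)\in\R^{d_h}$ with $d_h\le d$ and
$\|\phi_h(s,a)\|_2\le1$. Put $M_h(\pi)=\E_\pi[\phi_h\phi_h^\top]$ and
$\|v\|_A^2=v^\top Av$. For a policy $\mu$ and functions $Q=(Q_1,\dots,Q_H)$,
with $Q_{H+1}=0$, the population fit is
\begin{equation}\label{EqnFit}
\theta_h^{\mu,Q}\in\argmin_{\|\theta\|_2\le1}\
\E_\mu\big[(\ip{\phi_h}{\theta}-\T_hQ_{h+1})^2\big],
\end{equation}
where one minimizer is fixed for each triple $(h,\mu,Q_{h+1})$.

\begin{definition}[{Misspecification \cite[Definition 2]{ZW}}]\label{DefMis}
The MDP is \emph{$\nu$-misspecified} if, for all policies $\mu,\pi$ and all
$Q$ with $\max_h\|Q_h\|_\infty\le1$,
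\[
\Big|\sum_{h=1}^H\E_\pi\big[\ip{\phi_h}{\theta_h^{\mu,Q}}-\T_hQ_{h+1}\big]\Big|\le\nu .
\]
\end{definition}

\noindent In a low-rank MDP, each such $\T_hQ_{h+1}$ is linear with a
parameter in the unit ball. Selecting that parameter in~\eqref{EqnFit} gives
$\nu=0$.

\section{Algorithms}

This section restates the two procedures of~\cite{ZW}. The first fits
optimistic $Q$-values to the data of a fixed controller, and the second
supplies it with a sequence of controllers.

\subsection{\Sthree{}}

The subroutine receives a controller $\mu$, bonus functions $b_h\ge0$ and a
budget of episodes. In epoch $e=1,2,\dots$ it visits the levels in the order
$h=H,\dots,1$, and devotes a \emph{block} of $2^e$ fresh episodes of $\mu$ to
each of them. A block starts from $\theta=0$ and $\Sigma=\lambda I$. Each
episode provides $\phi=\phi_h(s_h,a_h)$ and
$y=R_h+\max_aQ_{h+1}(s_{h+1},a)$, and leads to the
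update\footnote{The pseudocode in~\cite{ZW} updates the other levels as well,
but those iterates are reset before they can enter a target network.}
\begin{equation}\label{EqnUpdate}
\theta\leftarrow\theta+
\frac{\Sigma^{-1}\phi\,(y-\ip{\phi}{\theta})}{1+\|\phi\|^2_{\Sigma^{-1}}},
\qquad \Sigma\leftarrow\Sigma+\phi\phi^\top .
\end{equation}
When the block ends, the target network of level $h$ becomes
\begin{equation}\label{EqnTarget}
Q_h=\min\big\{1,\ \ip{\phi_h}{\widehat\theta_h}+b_h\big\},
\qquad\text{where}\quad
\widehat\theta_h=\argmin_{\|u\|_2\le1}\|u-\theta\|_\Sigma^2 .
\end{equation}
In particular $\|Q_h\|_\infty\le1$. Once the budget is spent, the subroutine
returns the networks of its last complete epoch. We read a call with budget
zero as one epoch of empty blocks, so that it returns $Q_h=\min\{1,b_h\}$.

\subsection{\Sfour{}}

The main procedure runs in phases. At the start of phase $p$ it holds policies
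$\pi_j$ with episode counts $m_j$ for $j<p$, and bonus matrices $B_{p,h}$,
where $B_{1,h}=\lambda I$. Let $N_p=\sum_{j<p}m_j$, and let $\mu_p$ be the
mixture that draws $\pi_j$ with probability $m_j/N_p$. (The policy $\mu_1$ is
arbitrary and is never run.) The phase has three steps.

\begin{enumerate}
\item \emph{Replay.} Call \Sthree{} with controller $\mu_p$, budget $4HN_p$,
and bonuses $b_h=\alpha_{p,h}\|\phi_h\|_{B_{p,h}^{-1}}$. The call returns
networks $Q$ and covariance matrices $\Sref_{p,h}$.

\item \emph{Greedy play.} Run the greedy policy $\pi_p$ of $Q$. For each $h$,
add up $\|\phi_h\|^2_{(\Sref_{p,h})^{-1}}$ over these episodes in an
accumulator $T_{p,h}$, and add up $\phi_h\phi_h^\top$ in a matrix $G_{p,h}$.
Stop after the first episode at which $\max_hT_{p,h}\ge\tau_p$.

\item \emph{Storage.} Store $\pi_p$ and its number $m_p$ of greedy episodes,
and set $B_{p+1,h}=\Sref_{p,h}+G_{p,h}$.
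\end{enumerate}

The factor $4$ is our choice of a constant left open in~\cite{ZW}. Since $e$
epochs take $H(2^{e+1}-2)$ episodes, the blocks of the last complete epoch
have a length $n_p$ with
\begin{equation}\label{EqnBlock}
N_p\le n_p\le 2N_p .
\end{equation}
The matrix $\Sref_{p,h}$ is $\lambda I$ plus the sum of $\phi_h\phi_h^\top$
over some of the replayed episodes. We allow any set of between $N_p$ and
$2N_p$ of them that is designated before the call. This covers both the sum of
$N_p$ terms displayed in~\cite{ZW} and the matrix $\Sigma$ of the last
complete epoch.

\section{Main results}

We first specify the tuning, then state the theorem and compare it with the
original.

\subsection{Bonus function and effective dimension}

Fix $K\ge1$ and $\delta\in(0,\frac12]$. Put $\ell_p=\log(20dHp^3/\delta)$ and
$L=\ell_K$. We assume that, for some numbers $\tau$ and $\alpha_h$, the
parameters used during the first $K$ episodes satisfy
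\begin{equation}\label{EqnTuning}
\lambda\ge16L,\qquad 1\le\tau_p\le\tau,\qquad
42\big\{\sqrt{d_h\ell_p}+\sqrt\lambda\big\}\le\alpha_{p,h}\le\alpha_h .
\end{equation}
The \emph{original tuning} of~\cite{ZW} takes $\lambda$ and $\tau_p$ of order
$L$, and
\[
\alpha_{p,h}=c\big\{\sqrt{d_h\log(dpn/\delta)}+\sqrt\lambda\big\},
\]
where $n$ counts the samples used up to phase $p$. Counting transitions, we
have $H\le n\le HK$, so that $\ell_p/6\le\log(dpn/\delta)\le L$. For large
enough universal constants, this tuning therefore
satisfies~\eqref{EqnTuning} with $\tau=O(L)$ and $\alpha_h^2=O(d_hL)$.

The effective dimensions, which the algorithm does not know, are
\begin{equation}\label{EqnDeff}
\deff_h=\sup_\pi\ \log\det\Big(I+\frac K\lambda M_h(\pi)\Big),
\qquad D=\sum_{h=1}^H\deff_h .
\end{equation}
They always satisfy $\deff_h\le d\log(1+K)\le dL$.

\subsection{Guarantees for \Sfour{}}

\begin{theorem}\label{ThmMain}
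Suppose that the MDP is $\nu$-misspecified and that~\eqref{EqnTuning} holds.
Then, with probability at least $1-\delta$, the first $K$ episodes of \Sfour{}
have the following properties.
\begin{enumerate}
\item[(a)] The average regret satisfies
\begin{equation}\label{EqnMain}
\frac{\Regret(K)}K\le\frac{15H}{\sqrt K}
\Big[\tau\,(1+5D)\sum_{h=1}^H\alpha_h^2\,\deff_h\Big]^{1/2}+2\nu .
\end{equation}
In particular, under the original tuning there is a universal constant $C$
such that
\begin{equation}\label{EqnOriginal}
\frac{\Regret(K)}K\le\frac{CLH}{\sqrt K}
\Big[(1+D)\sum_{h=1}^Hd_h\,\deff_h\Big]^{1/2}+2\nu .
\end{equation}
\item[(b)] The memory is $O(d^2H(1+D))$, which is $O(Ld^3H^2)$. Each step
takes $O(|\A|d^2)$ operations, and the work done between episodes adds
$O(d^2)$ per step when amortized.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Appendix~\ref{AppMain}.

\paragraph{Some comments.}
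Theorem~1 of~\cite{ZW} is the bound~\eqref{EqnOriginal} together with
part~(b), apart from three differences.

First, it allows an extra factor $L$ in the misspecification term and in the
memory. Second, it omits $H$ from its logarithms. This affects only constants
when $K\ge H$. When $K<H$, at most two phases begin, and its regret bound is
trivial for $D\ge1/5$, as values are normalized there to lie in $[0,1]$.

Third, it has $D$ where we have $1+D$. The two agree up to a constant when
$D\ge1/5$, and by Lemma~\ref{LemPotential} this holds on the event of the
theorem whenever a second phase begins. The added $1$ accounts for the phase
in progress, and it cannot be dropped as $D\to0$. To see this, take $H=K=1$,
one state, two actions with features $\epsilon e_1$ and $\epsilon e_2$, and
rewards $\ip{\phi}{\theta}$ with $\theta\in\{e_1,e_2\}$. In one of these two
low-rank problems the regret is $\epsilon$ with probability at least $1/2$,
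whereas $D\le\epsilon^2/\lambda$ makes the bound without the $1$ of order
$\epsilon^2$.

\section{Discussion}

We close with some remarks on what the proof says about the algorithm.

\paragraph{On the switching threshold.}
The analysis in~\cite{ZW} needs a logarithmic threshold in order to apply an
empirical Bernstein bound to the accumulator. Ours works for every threshold
$\tau_p\ge1$. Choosing $\tau_p=1$ improves the factor $L$
in~\eqref{EqnOriginal} to $\sqrt L$.

\paragraph{On policy replay.}
Replay helps by making each regression i.i.d., with a design that matches the
population covariance of all earlier greedy play. Its cost is that each greedy
episode is repeated $O(HP)$ times over $P$ phases. This contributes the factor
$\sqrt{HP}$ to the regret.

\paragraph{Future directions.}
That multiplicity enters the final calculation at a single point. It would be
interesting to know whether a streaming method can share replayed episodes
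among levels or phases, and thereby reduce it, while still working under
Definition~\ref{DefMis}.

\appendix

\section{Proof of Theorem~\ref{ThmMain}}\label{AppMain}

All of the probability is in Lemma~\ref{LemEvent}. The rest of the argument is
deterministic.

\paragraph{Notation.}
Let $P\le K$ be the phase that contains episode $K$. In that phase, $m_P$ and
$T_{P,h}$ refer only to the greedy episodes up to episode $K$. (If there are
none, we let the last call to \Sthree{} finish, so that its output is
defined.) Let $K_p$ count the episodes among the first $K$, greedy or
replayed, that execute $\pi_p$. Thus $\sum_pK_p=K$. Define
\[
\Lambda_{p,h}=\lambda I+\sum_{j<p}m_jM_h(\pi_j)=\lambda I+N_pM_h(\mu_p),
\qquad
x_{p,h}=m_p\,\E_{\pi_p}\|\phi_h\|^2_{\Lambda_{p,h}^{-1}} .
\]

Next, let $Q$ be the output of the call in phase $p$, and let
$(\phi_i,y_i)_{i\le n_p}$ be the data of the block that produced $Q_h$. Put
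$\theta^\star_{p,h}=\theta_h^{\mu_p,Q}$ and
\[
\Sigma_{p,h}=\lambda I+\sum_{i\le n_p}\phi_i\phi_i^\top,\qquad
\xi_i=y_i-\ip{\phi_i}{\theta^\star_{p,h}},\qquad
W_{p,h}=\sum_{i\le n_p}\big(\phi_i\xi_i-\E[\phi\xi]\big).
\]
Here $\E$ is conditional on the history before the block. That history
determines $Q_{h+1}$, and hence $\theta^\star_{p,h}$, so the pairs
$(\phi_i,\xi_i)$ are conditionally i.i.d. Note that $|\xi_i|\le3$.

\subsection{Main argument}

\begin{lemma}[Good event]\label{LemEvent}
There is an event $\Event$ of probability at least $1-\delta$ on which, for
all $p\le P$ and $h\in[H]$:
\begin{enumerate}
\item[(a)] each of $\Sigma_{p,h}$, $\Sref_{p,h}$ and $B_{p,h}$ lies between
$\frac12\Lambda_{p,h}$ and $3\Lambda_{p,h}$ in the semidefinite order;
\item[(b)] $\|W_{p,h}\|_{\Lambda_{p,h}^{-1}}\le12\sqrt{d_h\ell_p}$;
\item[(c)] $\frac16x_{p,h}-\frac14\le T_{p,h}\le3x_{p,h}+\frac14$;
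\item[(d)] $K_p\le7HP\,m_p$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Suboptimality]\label{LemGap}
On $\Event$, every phase $p\le P$ with $m_p\ge1$ satisfies
\[
J(\pi^\star)-J(\pi_p)\le2\nu+\sum_{h=1}^H\alpha_h\sqrt{8x_{p,h}/m_p}\,.
\]
\end{lemma}

\begin{lemma}[Potential]\label{LemPotential}
On $\Event$, we have $P\le1+5D$, and $\sum_{p\le P}x_{p,h}\le4\tau\deff_h$ for
each $h$.
\end{lemma}

\noindent These lemmas are proved in the next three subsections. To deduce the
theorem, we work on $\Event$.

\paragraph{Regret.}
We sum over the phases with $m_p\ge1$, since $K_p=0$ otherwise. By
Lemma~\ref{LemGap}, the Cauchy--Schwarz inequality and
Lemma~\ref{LemEvent}(d),
\begin{align*}
\Regret(K)-2\nu K
\le\sum_{p,h}K_p\,\alpha_h\sqrt{\frac{8x_{p,h}}{m_p}}
&\le\sqrt{HK}\,\Big[8\sum_{p,h}\frac{K_p}{m_p}\,\alpha_h^2x_{p,h}\Big]^{1/2}\\
&\le H\sqrt K\,\Big[56P\sum_h\alpha_h^2\sum_px_{p,h}\Big]^{1/2}.
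\end{align*}
Lemma~\ref{LemPotential} now gives~\eqref{EqnMain}, because $56\cdot4<15^2$.

\paragraph{Memory and time.}
A stored policy consists of $\widehat\theta_h$, $\alpha_{p,h}$ and
$B_{p,h}^{-1}$ for $h\in[H]$. These are $O(d^2H)$ numbers, as are the working
variables, so the memory is $O(d^2HP)=O(d^2H(1+D))$. A step evaluates
$O(|\A|)$ quadratic forms and makes $O(1)$ rank-one updates of matrices and
their inverses, at cost $O(|\A|d^2)$.

Two tasks arise between episodes. Drawing from $\mu_p$ takes constant time
with an alias table, built once per phase at cost $O(p)=O(N_p)$. The
projection in~\eqref{EqnTarget} equals $(\Sigma+\gamma I)^{-1}\Sigma\theta$
for the least $\gamma\ge0$ that makes this vector feasible. After a block of
$n$ episodes, $\Sigma-\lambda I$ has rank at most $n$ and can be diagonalized
in $O(d^2n)$ operations, which leaves a monotone scalar equation for $\gamma$.
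Ignoring numerical precision, as is usual, this is $O(d^2)$ per episode.\qed

\subsection{Proof of Lemma~\ref{LemEvent}}

Each sum considered below runs over episodes that are i.i.d.\ given the
history before the first of them, and that history also determines the
function being summed. We extend these episodes to an infinite i.i.d.\
sequence and apply Proposition~\ref{PropConc} conditionally, with
$\ell=\ell_p$ in phase $p$. Its conclusion holds for all $n$ simultaneously,
so the number of terms may be random. Since $4\ell_p\le\lambda/4$, summands
with $0\preceq U\preceq I$ obey
\begin{equation}\label{EqnSandwich}
\tfrac n2\,\E U-\tfrac\lambda4I\ \preceq\ \sum_{i\le n}U_i\ \preceq\
\tfrac{3n}2\,\E U+\tfrac\lambda4I .
\end{equation}
We add up the failure probabilities at the end.

\paragraph{(a)} Take $U=\phi_h\phi_h^\top$. The sums in $\Sigma_{p,h}$ and
$\Sref_{p,h}$ have between $N_p$ and $2N_p$ terms, so both matrices lie
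between
\[
\tfrac{3\lambda}4I+\tfrac12N_pM_h(\mu_p)
\quad\text{and}\quad
\tfrac{5\lambda}4I+3N_pM_h(\mu_p).
\]
Similarly, $G_{p,h}$ lies between $\frac12m_pM_h(\pi_p)-\frac\lambda4I$ and
$\frac32m_pM_h(\pi_p)+\frac\lambda4I$. Adding the two pairs of bounds gives
the claim for $B_{p+1,h}$. Finally, $B_{1,h}=\Lambda_{1,h}$.

\paragraph{(b)} For $k\le d_h$, let $z$ be the $k$th coordinate of
$\Lambda_{p,h}^{-1/2}\phi$. Then $|z|\le\lambda^{-1/2}$. Moreover
$n_p\E z^2\le2$, because $n_pM_h(\mu_p)\preceq2\Lambda_{p,h}$
by~\eqref{EqnBlock}. The scalar $X=\sqrt{\ell_p}\,z\xi/6$ therefore satisfies
$|X|\le\frac12$ and $2n_p\E X^2\le\ell_p$, and~\eqref{EqnConc} gives
$|\sum_{i\le n_p}(X_i-\E X)|\le2\ell_p$. In other words, each of the $d_h$
coordinates of $\Lambda_{p,h}^{-1/2}W_{p,h}$ is at most $12\sqrt{\ell_p}$ in
absolute value.

\paragraph{(c)} Apply~\eqref{EqnSandwich} to
$U=\lambda\|\phi_h\|^2_{(\Sref_{p,h})^{-1}}\in[0,1]$ over the greedy episodes,
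and divide by $\lambda$. With
$x'=m_p\E_{\pi_p}\|\phi_h\|^2_{(\Sref_{p,h})^{-1}}$, this yields
$\frac12x'-\frac14\le T_{p,h}\le\frac32x'+\frac14$. By part~(a), we have
$\frac13x_{p,h}\le x'\le2x_{p,h}$.

\paragraph{(d)} A completed phase $j$ has $m_j\ge\lambda$, because some
accumulator reached $\tau_j\ge1$ in increments of at most $1/\lambda$. In a
later phase $p$, let $U$ indicate that a replayed episode draws $\pi_j$, so
that $\E U=m_j/N_p$. By~\eqref{EqnSandwich} with $n=4HN_p$, this happens at
most $6Hm_j+\lambda/4\le7Hm_j$ times. Hence
$K_j\le m_j+7H(P-1)m_j\le7HPm_j$. For the last phase, $K_P=m_P$.

\medskip
In phase $p$ we applied Proposition~\ref{PropConc} to three $d_h\times d_h$
matrices and $d_h+1$ scalars at each level, and to $p-1$ indicators. Their
dimensions add up to at most $5dHp$. The total failure probability is thus at
most $\sum_p10dHp\,e^{-\ell_p}=\sum_p\delta/(2p^2)<\delta$.\qed

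\subsection{Proof of Lemma~\ref{LemGap}}

\paragraph{The bonus covers the estimation error.}
Fix $p$ and $h$, and drop them from the notation. The
update~\eqref{EqnUpdate} increases $\Sigma\theta$ by $\phi y$, as one sees by
multiplying the new $\theta$ by the new $\Sigma$. So the block ends with
$\Sigma\theta=\sum_i\phi_iy_i$. Put $v=\widehat\theta-\theta^\star$. Both
$\widehat\theta$ and $\theta^\star$ lie in the unit ball, so the first-order
conditions for~\eqref{EqnTarget} and~\eqref{EqnFit} give
\[
\Big\langle\Sigma\widehat\theta-\sum_i\phi_iy_i,\ v\Big\rangle\le0
\qquad\text{and}\qquad
\ip{\E[\phi\xi]}{v}\le0 ,
\]
where the second uses $\E[y\mid s_h,a_h]=\T_hQ_{h+1}$. Since
$\Sigma\widehat\theta-\sum_i\phi_iy_i
=\Sigma v+\lambda\theta^\star-\sum_i\phi_i\xi_i$,
together they imply $\|v\|_\Sigma^2\le\ip{W-\lambda\theta^\star}{v}$. Using
Lemma~\ref{LemEvent}(a,b) and $\Lambda\succeq\lambda I$, we obtain
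\[
\tfrac12\|v\|_\Lambda^2\le\|v\|_\Sigma^2
\le\|W-\lambda\theta^\star\|_{\Lambda^{-1}}\|v\|_\Lambda
\le\big(12\sqrt{d_h\ell_p}+\sqrt\lambda\big)\|v\|_\Lambda .
\]
Thus $\|v\|_B\le\sqrt3\,\|v\|_\Lambda\le\alpha_{p,h}$, as $24\sqrt3<42$, and
therefore $|\ip{\phi_h}{v}|\le b_h$ at every state-action pair. Because
$\ip{\phi_h}{\theta^\star}\le1$, the clipped network in~\eqref{EqnTarget}
satisfies
\begin{equation}\label{EqnBracket}
0\le Q_h-\ip{\phi_h}{\theta^\star_{p,h}}\le2b_h .
\end{equation}
The argument includes the first phase, in which the sums are empty.

\paragraph{Telescoping.}
Let $V_h(s)=\max_aQ_h(s,a)$. For any policy $\pi$,
\begin{align*}
\Err(\pi):=\sum_h\E_\pi\big[Q_h-\T_hQ_{h+1}\big]
&=\sum_h\E_\pi\big[Q_h(s_h,a_h)-V_{h+1}(s_{h+1})\big]-J(\pi)\\
&\le\E_{s_1\sim\rho}V_1(s_1)-J(\pi),
\end{align*}
with equality for the greedy policy $\pi_p$. On the other hand,
\eqref{EqnBracket} and Definition~\ref{DefMis} show that
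$-\nu\le\Err(\pi)\le\nu+2\sum_h\E_\pi b_h$. Consequently
\[
J(\pi^\star)-J(\pi_p)\le\Err(\pi_p)-\Err(\pi^\star)
\le2\nu+2\sum_h\E_{\pi_p}b_h .
\]
Finally, $\E_{\pi_p}b_h\le\alpha_h\sqrt{2x_{p,h}/m_p}$ by Jensen's inequality
and $B_{p,h}\succeq\frac12\Lambda_{p,h}$.\qed

\subsection{Proof of Lemma~\ref{LemPotential}}

The matrix $A=m_p\Lambda_{p,h}^{-1/2}M_h(\pi_p)\Lambda_{p,h}^{-1/2}$ is
positive semidefinite with trace $x_{p,h}$. Hence
$1+x_{p,h}\le\det(I+A)=\det\Lambda_{p+1,h}/\det\Lambda_{p,h}$. Taking
logarithms, summing over $p$ and using $N_{P+1}\le K$, we find that
\begin{equation}\label{EqnPotential}
\sum_{p\le P}\log(1+x_{p,h})
\le\log\det\Big(I+\frac{N_{P+1}}\lambda M_h(\mu_{P+1})\Big)\le\deff_h .
\end{equation}

Each phase $p<P$ has a level with $T_{p,h}\ge1$, and at that level
$x_{p,h}\ge\frac14$ by Lemma~\ref{LemEvent}(c). Summing~\eqref{EqnPotential}
over $h$ gives $(P-1)\log\frac54\le D$, whence $P\le1+5D$.

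No accumulator exceeds $\tau+1/\lambda\le\tau+\frac1{16}$, so
Lemma~\ref{LemEvent}(c) also gives $x_{p,h}\le6\tau+\frac{15}8\le8\tau$ for
all $p$ and $h$. On the interval $[0,8\tau]$, concavity yields
$\log(1+x)\ge\frac{x}{8\tau}\log(1+8\tau)\ge\frac x{4\tau}$. Inserting this
in~\eqref{EqnPotential} proves the second claim.\qed

\section{Auxiliary results}

It remains to prove the concentration inequality. We use two classical facts.
The Golden--Thompson inequality~\cite[Section~IX.3]{bhatia} states that
$\tr e^{A+B}\le\tr(e^Ae^B)$ for real symmetric matrices $A$ and $B$. Ville's
inequality (see~\cite{howard}) states that a nonnegative supermartingale
$(Z_n)_{n\ge0}$ satisfies $\mathbb P(\exists n:Z_n\ge t)\le\E Z_0/t$ for every
$t>0$.

\begin{proposition}\label{PropConc}
Let $X,X_1,X_2,\dots$ be i.i.d.\ symmetric $k\times k$ matrices with operator
norm at most $\frac12$, and let $\ell>0$. With probability at least
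$1-2ke^{-\ell}$, for all $n\ge0$ and both signs,
\begin{equation}\label{EqnConc}
\pm\sum_{i\le n}(X_i-\E X)\ \preceq\ 2n\,\E[X^2]+\ell I .
\end{equation}
In particular, if $X_i=U_i/4$ with $0\preceq U_i\preceq I$, then
$\pm\sum_{i\le n}(U_i-\E U)\preceq\frac n2\,\E U+4\ell I$ on the same event.
\end{proposition}

\begin{proof}
Let $V=\E[X^2]$, so that $0\preceq V\preceq\frac14I$, and let
$Y_i=X_i-\E X-2V$. Then $Y_i\preceq I$, $\E Y_i=-2V$ and
$\E[Y_i^2]=V-(\E X)^2+4V^2\preceq2V$. Since $e^y\le1+y+y^2$ for $y\le1$, it
follows that $\E e^{Y_i}\preceq I$. With $S_n=\sum_{i\le n}Y_i$, the
Golden--Thompson inequality gives
\[
\E\big[\tr e^{S_{n+1}}\mid X_1,\dots,X_n\big]
\le\tr\big(e^{S_n}\,\E e^{Y_{n+1}}\big)\le\tr e^{S_n}.
\]
So $\tr e^{S_n}$ is a nonnegative supermartingale that starts at $k$. By
Ville's inequality it stays below $e^\ell$ with probability at least
$1-ke^{-\ell}$, and in that case $S_n\preceq\ell I$ for all $n$. Repeating the
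argument with $-X$ proves~\eqref{EqnConc}. The last claim follows from
$U^2\preceq U$.
\end{proof}

\end{document}
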